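# A Short Proof of Generalized Well-Posedness for Set Optimization Problems with Connected Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Vui, Anh and Wangkeeree. It states that a set optimization problem on a locally compact metric space is generalized well-posed if its solution set is compact, its level sets at solutions are connected for small levels, and its objective map is compact-valued and suitably semicontinuous. The proof consists of one chain of inclusions and one use of the intermediate value theorem, and it covers the lower, upper and set less relations together. We also give short proofs of related stability results. Finally, we show by an example that their sufficient condition in terms of the Kuratowski measure of noncompactness needs additional hypotheses, and we supply them.

**Keywords** Set order relation · Set optimization problem · Well-posedness · Connected level set · Measure of noncompactness

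**Mathematics Subject Classification (2010)** 49K40 · 54C60

## 1 Introduction

Well-posedness asks that approximate solutions of an optimization problem lead to exact ones. Tikhonov's definition [10] requires every minimizing sequence to converge to a unique minimizer. When there are many solutions, one asks instead that every minimizing sequence have a subsequence converging to one of them; see [5].

In set optimization, the values of a set-valued objective map are compared by set order relations [7, 8]. Zhang et al. [12] introduced generalized well-posedness for the lower set less relation, and Dhingra and Lalitha [4] studied the related notion of well-setness. Well-posedness has been derived from generalized convexity by Miglierina and Molho [9] for vector problems and by Crespi et al. [2, 3] for set problems.

Vui, Anh and Wangkeeree [11] treated the lower, upper and set less relations. Their principal sufficient condition, [11, Theorem 4], allows a noncompact constraint set. It assumes a locally compact space, a compact solution set, connected level sets, and a compact-valued objective map with semicontinuity properties that depend on the relation. We know of no other proof of this theorem in the same generality. The proof in [11] first reduces the claim to a metric notion of well-posedness. It then argues by contradiction, using an auxiliary sequence, a separation argument for level sets, and selections from the values of the objective map.

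Our aim is to prove the same theorem directly. We truncate a minimizing sequence: each term farther than a fixed distance $r$ from the solution set is replaced by a point of the same level set at distance exactly $r$. The new sequence stays in a compact set, and one chain of inclusions shows that its cluster points are solutions. Along a convergent subsequence, therefore, only finitely many terms were replaced.

The idea that a connected level set must cross the boundary of a compact neighborhood of the solution set is already in [11]. Passing to the limit in a set relation is also familiar from stability theory; see [1], and [6, Lemma 3.1] for a related scalarized statement. Our contribution is the simplified argument, which uses no result from these papers.

Section 2 fixes the notation. Section 3 proves [11, Theorem 4], together with its counterpart for compact constraint sets, [11, Theorem 3]. Section 4, which is not needed for these proofs, treats the stability results of [11] and corrects one of them.

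## 2 Preliminaries

Throughout, $(X,d)$ is a metric space, $M\subset X$ is nonempty and closed, and $Y$ is a Hausdorff topological vector space. We fix a closed convex pointed cone $K\subset Y$, a point $e\in\operatorname{int}K$, and a map $F:X\rightrightarrows Y$ with nonempty values. For nonempty $A,B\subset Y$, write

$$A\le^l B\iff B\subset A+K,\qquad A\le^u B\iff A\subset B-K,$$

and write $A\le^s B$ when both relations hold. Since $0\in K$ and $K+K\subset K$, all three relations are reflexive and transitive.

For $\alpha\in\{l,u,s\}$, consider the problem

$$(\mathrm P_\alpha)\qquad \alpha\text{-Min}\,F(x)\quad\text{subject to } x\in M.$$

Its solutions are the points $z\in M$ such that $x\in M$ and $F(x)\le^\alpha F(z)$ imply $F(z)\le^\alpha F(x)$. We denote the solution set by $S$ and, as in [11], assume that it is nonempty. For $x\in X$, $z\in M$ and $\varepsilon\ge0$, put

$$\rho(x):=d(x,S),\qquad L(z,\varepsilon):=\{x\in M\mid F(x)\le^\alpha F(z)+\varepsilon e\}.$$

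**Definition 1** [11, 12] We call $\{x_n\}$ a *generalized minimizing sequence* if $x_n\in L(z_n,\varepsilon_n)$ for some $z_n\in S$ and $\varepsilon_n\ge 0$ with $\varepsilon_n\to0$. The problem $(\mathrm P_\alpha)$ is *generalized well-posed* if each such sequence has a subsequence converging to a point of $S$.

**Definition 2** The map $F$ is *upper semicontinuous* (usc) at $p$ if each open set containing $F(p)$ contains $F(x)$ for all $x$ near $p$. It is *lower semicontinuous* (lsc) at $p$ if each open set meeting $F(p)$ meets $F(x)$ for all $x$ near $p$.

The semicontinuity hypotheses of [11, Theorem 4] are as follows.

- $(\mathrm H_u)$ $F$ is usc on $S$ and lsc on $M$.
- $(\mathrm H_l)$ $F$ is lsc on $S$ and usc on $M$.
- $(\mathrm H_s)$ $F$ is both usc and lsc on $M$.

We use three elementary facts.

**(F1)** *If $z\in M$ and $0\le\varepsilon\le\varepsilon'$, then $z\in L(z,\varepsilon)\subset L(z,\varepsilon')$.* Indeed, $A\le^\alpha A+te$ for every $t\ge0$, because $te\in K$.

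**(F2)** *If $z\in S$, $w\in M$ and $F(w)\le^\alpha F(z)$, then $w\in S$.* Indeed, if $x\in M$ and $F(x)\le^\alpha F(w)$, then $F(x)\le^\alpha F(z)$. Minimality of $z$ gives $F(w)\le^\alpha F(z)\le^\alpha F(x)$.

**(F3)** *If $D\subset Y$ is compact and $C\subset Y$ is closed, then $D+C$ is closed.* Indeed, if a net $b_i+c_i\in D+C$ converges to $a$, then along a subnet $b_i\to b\in D$, and so $c_i\to a-b\in C$.

## 3 Sufficient Conditions for Well-Posedness

We first show that inclusions between values of $F$ pass to the limit.

**Lemma 1** *Let $C\subset Y$ be closed, let $p_n\to p$ and $q_n\to q$ in $X$, and let $y_n\to0$ in $Y$. Suppose that $F$ is lsc at $p$ and usc at $q$, and that $F(q)$ is compact. If $F(p_n)\subset F(q_n)+y_n+C$ for all $n$, then $F(p)\subset F(q)+C$.*

*Proof* Let $a\in F(p)$, and let $V$ be an open neighborhood of $0$. For large $n$, the set $F(p_n)$ meets $a-V$, we have $F(q_n)\subset F(q)+V$, and $y_n\in V$. Hence

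$$a\in F(p_n)+V\subset F(q_n)+y_n+C+V\subset F(q)+C+V+V+V.$$

Every neighborhood of $0$ contains a set of the form $V+V+V$. So $a$ lies in the closure of $F(q)+C$, and this set is closed by (F3). □

**Proposition 1** *Suppose that $S$ is compact, $F$ is compact-valued on $M$, and $(\mathrm H_\alpha)$ holds. If a generalized minimizing sequence $\{w_n\}$ converges to $w$, then $w\in S$.*

*Proof* Let $w_n\in L(z_n,\varepsilon_n)$ as in Definition 1. We have $w\in M$, and after passing to a subsequence, $z_n\to z\in S$. Lemma 1 gives

$$
\begin{aligned}
\text{for }\alpha\in\{u,s\}:&\quad F(w_n)\subset F(z_n)+\varepsilon_ne-K\ \text{ for all } n&&\Longrightarrow\quad F(w)\subset F(z)-K,\\
\text{for }\alpha\in\{l,s\}:&\quad F(z_n)\subset F(w_n)-\varepsilon_ne+K\ \text{ for all } n&&\Longrightarrow\quad F(z)\subset F(w)+K.
\end{aligned}
$$

The inclusions on the left express $w_n\in L(z_n,\varepsilon_n)$. Thus $F(w)\le^\alpha F(z)$, and $w\in S$ by (F2). □

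We can now prove the main theorem.

**Theorem 1** [11, Theorem 4] *Let $\alpha\in\{l,u,s\}$, and assume the following.*

(i) *$X$ is locally compact and $S$ is compact.*

(ii) *$F$ is compact-valued on $M$ and satisfies $(\mathrm H_\alpha)$.*

(iii) *For some $\delta>0$, the set $L(z,\varepsilon)$ is connected whenever $z\in S$ and $0<\varepsilon<\delta$.*

*Then $(\mathrm P_\alpha)$ is generalized well-posed.*

*Proof* By (i), $S$ has a compact neighborhood. Hence the closed set $B:=\{x\in M\mid\rho(x)\le r\}$ is compact for some $r>0$.

Let $x_n\in L(z_n,\varepsilon_n)$ be a generalized minimizing sequence. By (F1), we may add $1/n$ to $\varepsilon_n$. Discarding finitely many terms, we may then assume that $0<\varepsilon_n<\delta$.

If $\rho(x_n)\le r$, put $w_n:=x_n$. Otherwise $\rho(z_n)=0<r<\rho(x_n)$, and the intermediate value theorem on the connected set $L(z_n,\varepsilon_n)$ gives a point $w_n$ of this set with $\rho(w_n)=r$.

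Then $\{w_n\}$ is a generalized minimizing sequence in $B$. A subsequence $\{w_{n_k}\}$ converges, and its limit $w$ lies in $S$ by Proposition 1. For large $k$ we therefore have $\rho(w_{n_k})<r$, which forces $w_{n_k}=x_{n_k}$. Hence $x_{n_k}\to w\in S$. □

When $M$ is compact, no truncation is needed. The next result contains [11, Theorem 3], where $F$ is assumed continuous on $M$ for all three relations.

**Theorem 2** *If $M$ and $S$ are compact, $F$ is compact-valued on $M$, and $(\mathrm H_\alpha)$ holds, then $(\mathrm P_\alpha)$ is generalized well-posed.*

*Proof* A generalized minimizing sequence has a convergent subsequence, and Proposition 1 applies to it. □

## 4 Well-Posedness and Approximate Solution Sets

For $\varepsilon\ge0$, define the approximate solution set

$$A(\varepsilon):=\bigcup_{z\in S}L(z,\varepsilon).$$

By (F1) and (F2), these sets increase with $\varepsilon$, and $A(0)=S$. The generalized minimizing sequences are those with $x_n\in A(\varepsilon_n)$ for some $\varepsilon_n\to0$.

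The Kuratowski measure $\mu(D)\in[0,\infty]$ of a set $D\subset X$ is the infimum of all $\eta>0$ such that finitely many sets of diameter less than $\eta$ cover $D$.

The following result collects [11, Theorems 1, 2, 5(i) and 6] and adds a converse for complete $M$. Criteria of this kind are classical for scalar problems [5].

**Theorem 3** *The following statements are equivalent.*

(i) *$(\mathrm P_\alpha)$ is generalized well-posed.*

(ii) *$S$ is compact, and $\rho(x_n)\to0$ for every generalized minimizing sequence $\{x_n\}$.*

(iii) *$S$ is compact, and the map $A$ is usc at $0$.*

*They imply the next statement, and they are equivalent to it if $M$ is complete.*

(iv) *$\mu(A(\varepsilon))\to0$ as $\varepsilon\to0$, and $\bigcap_{\varepsilon>0}\overline{A(\varepsilon)}=S$.*

*Proof* (i)⇒(ii). Every sequence in $S$ is a generalized minimizing sequence, so $S$ is compact. Every subsequence of a generalized minimizing sequence has a further subsequence along which $\rho\to0$, so $\rho\to0$ along the whole sequence.

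(ii)⇒(i). Choose a point of $S$ nearest to each $x_n$, and take a convergent subsequence of these points. The corresponding subsequence of $\{x_n\}$ has the same limit.

(ii)⇔(iii). The sets $U_\eta:=\{x\in X\mid\rho(x)<\eta\}$ form a neighborhood base of the compact set $S$. So $A$ is usc at $0$ exactly when

$$\text{for every }\eta>0\text{ there is }\varepsilon>0\text{ with }A(\varepsilon)\subset U_\eta. \tag{1}$$

Condition (1) implies (ii). If (1) fails for some $\eta$, then points $x_n\in A(1/n)\setminus U_\eta$ violate (ii).

(iii)⇒(iv). Finitely many balls of radius $\eta$ cover $S$. The concentric balls of radius $2\eta$ cover $U_\eta$, so $\mu(U_\eta)\le4\eta$. Also $\bigcap_{\eta>0}\overline{U_\eta}=S$. Now apply (1).

(iv)⇒(i), for complete $M$. For each $\varepsilon>0$, all but finitely many terms of a generalized minimizing sequence lie in $A(\varepsilon)$. Since $\mu(A(\varepsilon))\to0$, the sequence is totally bounded and has a convergent subsequence. The limit lies in every $\overline{A(\varepsilon)}$ with $\varepsilon>0$, hence in $S$. □

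In [11, Theorem 5(ii)], generalized well-posedness is asserted whenever $F$ is compact-valued, each $A(\varepsilon)$ with $\varepsilon>0$ is closed, and $\mu(A(\varepsilon))\to0$. These assumptions do not suffice, even for a continuous map on a compact interval.

*Example 1* Let $X=M=[-1,1]$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $e=(1,1)$, and

$$F(x)=\{(x,\min\{-x,0\})\}.$$

On singletons all three relations are the componentwise order, so $S=\{-1\}\cup(0,1]$.

Given $\varepsilon>0$, put $z=\min\{\varepsilon,1\}\in S$. For $x\in[-1,0]$, we have $(x,0)\le(z+\varepsilon,\varepsilon-z)$ componentwise, so $x\in L(z,\varepsilon)$. Thus $A(\varepsilon)=M$, which is closed and has $\mu(M)=0$.

However, the constant sequence $0$ is a generalized minimizing sequence, and $0\notin S$. So $(\mathrm P_\alpha)$ is not generalized well-posed. The example also contradicts [11, Proposition 3(iii)], whose proof treats the point $z$ as independent of $\varepsilon$.

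The assertion becomes valid under the hypotheses of Proposition 1, provided that $M$ is complete.

**Corollary 1** *Suppose that $M$ is complete, $S$ is compact, $F$ is compact-valued on $M$, and $(\mathrm H_\alpha)$ holds. Then $(\mathrm P_\alpha)$ is generalized well-posed if and only if $\mu(A(\varepsilon))\to0$ as $\varepsilon\to0$.*

*Proof* Necessity is part of Theorem 3. Conversely, the last step of its proof shows that every generalized minimizing sequence has a convergent subsequence. Proposition 1 places the limit in $S$. □
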